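# Quality of Sink Equilibria When Agents Update at Unequal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents hold slightly different estimates of a common objective, best responses may cycle, and long-run performance is measured by the price of sinking. The existing guarantee for misaligned agents assumes that all of them update equally often. We determine what this assumption is worth in resource allocation games with a nonincreasing utility rule, an at most linear welfare rule, and bounded multiplicative errors in the resource values. With equal rates, the worst-case price of sinking equals the worst-case price of anarchy. With unrestricted rates and any positive error bound, it equals the worst-case efficiency of a single greedy round. We also give a guarantee for each number of distinct rates, and show that it is exact for three standard set covering designs. In particular, two rates and arbitrarily small errors lower the guarantee of Gairing's optimal design from $1-1/e\approx0.632$ to at most $(e-1)/(2e-1)\approx0.387$. The guarantee of the common interest design does not depend on the rates.

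## I. Introduction

A standard way to control a multi-agent system is to assign local utility functions and let the agents best respond. In resource allocation problems this produces a potential game, and the utilities can be tuned to optimize the price of anarchy [3], [4]. The resulting guarantee holds however often each agent updates. This is useful, since agents seldom share the same hardware or communication budget.

Once agents disagree about the values of resources, the potential is lost and play may cycle. Konda, Chandan and Marden [1] study such misaligned agents through the *sink equilibria* of Goemans, Mirrokni and Vetta [2]. Their bound on the price of sinking rests on a stationarity identity in which every agent is equally likely to move. But a sink equilibrium is a stationary distribution, so it depends on the update rates.

**How much can be lost when misaligned agents update at different rates, and which utility designs are protected from this loss?** We answer this for resource allocation games with nonincreasing utility rules and at most linear welfare rules. Equal rates give exactly the price of anarchy guarantee, whether or not an equilibrium exists. Unrestricted rates, combined with any positive error bound, give exactly the guarantee of one greedy round. A measure of transient performance therefore governs long-run performance as well. For set covering, this reverses the usual ranking of utility designs as soon as two rates are present. These are worst-case statements over games with any number of agents.

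To our knowledge, this dependence on update rates has not been characterized before. Besides [1], the closest work is the following. The price of anarchy under agent-specific resource values was characterized in [5]; that result concerns Nash equilibria and does not cover cycles. One-round walks were studied in [6]–[9], and [6], [7] show that optimizing the price of anarchy can ruin the one-round guarantee. Unequal move frequencies can delay the arrival at efficient states in exact congestion games [10]. In those works the loss is transient, whereas here it persists in the stationary distribution. The price of uncertainty [11] allows an adversary to change the perturbation at every step, whereas our errors are fixed. The influence of the revision schedule has been studied for other dynamics and games in [12], [13], and dynamics in near-potential games in [14].

Section II gives the model and the consequences for set covering. Section III proves the main theorems. Section IV treats the more general notion of misalignment used in [1], and Section V concludes. The set covering calculations are in the Appendix.

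## II. Preliminaries

There are agents $\mathcal I=\{1,\dots,n\}$ and a finite set $\mathcal R$ of resources with values $v_r\ge0$. Agent $i$ chooses $a_i\in\mathcal A_i\subseteq2^{\mathcal R}$, and $|a|_r$ is the number of agents holding $r$. Welfare and utilities are

$$
W(a)=\sum_r v_r\,w(|a|_r),\qquad U_i(a)=\sum_{r\in a_i}v_r^i\,f(|a|_r).
$$

We make the following assumptions on all resource allocation games.

- The *welfare rule* satisfies $w(0)=0$, $w(1)=1$ and $0<w(x)\le x$ for $x\ge1$. This includes every normalized nondecreasing concave rule.
- The *utility rule* $f$ is nonnegative and nonincreasing, with $f(1)=1$.
- The estimates have *misalignment* $\kappa\ge1$, meaning that $v_r\le v_r^i\le\kappa v_r$.

After rescaling utilities, estimates in $[(1-\beta)v_r,\,v_r/(1-\beta)]$ correspond to $\kappa=(1-\beta)^{-2}$. We write $a^{\mathrm{opt}}$ for a welfare maximizer, assume $W(a^{\mathrm{opt}})>0$, and put $[m]=\{1,\dots,m\}$.

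Agent $i$ has a *rate* $p_i>0$. At each step one agent is activated, independently of the past and with probability proportional to its rate. It moves to a uniformly chosen best response. The *spread* of the rates is $\rho=\max_i p_i/\min_i p_i$.

**Definition 1.** A *sink equilibrium* is a stationary distribution $\sigma$ of this chain that is supported on one closed communicating class. The *price of sinking* of a game $G$, with its rates, is

$$
\mathrm{PoSE}(G)=\min_\sigma\frac{\mathbb E_{a\sim\sigma}W(a)}{W(a^{\mathrm{opt}})}.
$$

For fixed $w$ and $f$, let $\mathrm{PoSE}_L(\kappa)$ be the infimum over games with misalignment $\kappa$ and at most $L$ distinct rates. The case $L=\infty$ places no restriction on the rates.

We use two benchmarks over the same games. The price of anarchy $\mathrm{PoA}(\kappa)$ is the infimum of $W(a)/W(a^{\mathrm{opt}})$ over pure Nash equilibria. The greedy efficiency $\mathrm{Gr}(\kappa)$ is the infimum of this ratio over outcomes of a *greedy round*, in which agents enter one at a time and each best responds to those already present.

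**Example 1 (Set Covering).** Let $w(x)=1$ for $x\ge1$, and put $c=1/(e-1)$. Three standard utility rules are

$$
f_{\mathrm{CI}}(x)=\mathbf 1\{x=1\},\qquad f_{\mathrm{ES}}(x)=\frac1x,\qquad f_{\mathrm G}(x)=c\,(x-1)!\sum_{j\ge x}\frac1{j!}.
$$

The common interest rule $f_{\mathrm{CI}}$ gives the best responses of the ecological monitoring example in [1], here with bounded rather than Gaussian errors. The rule $f_{\mathrm{ES}}$ shares each resource equally. Gairing's rule $f_{\mathrm G}$ attains the optimal price of anarchy $1-1/e$ when $\kappa=1$ [3].

**Proposition 1.** *For set covering and every $\kappa>1$, the value of $\mathrm{PoSE}_L(\kappa)$ is as follows.*

| Rule | $L=1$ | $2\le L<\infty$ | $L=\infty$ |
|---|---|---|---|
| $f_{\mathrm{CI}}$ | $\dfrac1{1+\kappa}$ | $\dfrac1{1+\kappa}$ | $\dfrac1{1+\kappa}$ |
| $f_{\mathrm{ES}}$ | $\dfrac1{1+\kappa}$ | $\dfrac1{1+\kappa L}$ | $0$ |
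| $f_{\mathrm G}$ | $\dfrac1{\kappa+c}$ | $\dfrac1{1+\kappa+\kappa c(L-1)}$ | $0$ |

*For $L\ge2$, no nonincreasing rule achieves more than $1/(1+\kappa)$. For $L=\infty$, the only one that achieves this value is $f_{\mathrm{CI}}$.*

The first row replaces the bounds of [1], which vanish as $n$ grows, by a tight constant. The next result shows that Gairing's rule loses its advantage when the spread reaches the order of $1/(\kappa-1)$.

**Proposition 2.** *Every set covering game with rule $f_{\mathrm G}$, misalignment $\kappa$ and spread $\rho$ satisfies*

$$
\mathrm{PoSE}(G)\ge\frac1{1+c+\rho(\kappa-1)},
$$

*which tends to $1-1/e$ as $\rho(\kappa-1)\to0$. Conversely, for each $\varepsilon>0$ there is a $C$ such that, whenever $1<\kappa\le2$ and $\rho(\kappa-1)\ge C$, some such game with two rates has $\mathrm{PoSE}(G)\le\frac{e-1}{2e-1}+\varepsilon$.*

Both propositions are proved in the Appendix.

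## III. Main Results

The number of distinct rates enters through the function

$$
F_L(x)=\max_{0=X_0\le X_1\le\dots\le X_L=x}\ \sum_{l=1}^L(X_l-X_{l-1})f(X_l),
$$

where the $X_l$ are integers and terms with $X_l=X_{l-1}$ are zero. Thus $F_1(x)=xf(x)$. For $L\ge x$, the value is $F_\infty(x):=\sum_{j=1}^xf(j)$.

Define

$$
\Gamma_L(\kappa)=\inf_\theta\frac{\sum\theta_{xy}w(x)}{\sum\theta_{xy}w(y)}
\quad\text{subject to}\quad
\sum\theta_{xy}\big[\kappa F_L(x)-yf(x+1)\big]\ge0. \tag{1}
$$

Here $\theta$ ranges over finitely supported nonnegative arrays, indexed by integers $x,y\ge0$, for which the denominator is positive.

We first identify the two extreme programs. Characterizations of this kind are familiar [4], [5], [7], [9]. We give a proof because its instances are needed later.

**Proposition 3.** *For $\kappa\ge1$, we have $\mathrm{PoA}(\kappa)=\Gamma_1(\kappa)$ and $\mathrm{Gr}(\kappa)=\Gamma_\infty(\kappa)$.*

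*Proof.* For a possibly random profile $a$, set $\theta_{xy}=\sum_{r:|a^{\mathrm{opt}}|_r=y}v_r\Pr(|a|_r=x)$. This shows that $\mathbb EW(a)\ge\Gamma_L(\kappa)W(a^{\mathrm{opt}})$ whenever

$$
\kappa\,\mathbb E\sum_rv_rF_L(|a|_r)\ \ge\ \mathbb E\sum_i\sum_{r\in a_i^{\mathrm{opt}}}v_rf(|a|_r+1). \tag{2}
$$

Let $a_J$ be the restriction of $a$ to a set $J$ of agents, and put $u(b\mid a_J)=\sum_{r\in b}v_rf(|a_J|_r+1)$. If $b$ is a best response of agent $i\notin J$ to $a_J$, then

$$
\kappa\,u(b\mid a_J)\ \ge\ u(a_i^{\mathrm{opt}}\mid a_J)\ \ge\sum_{r\in a_i^{\mathrm{opt}}}v_rf(|a|_r+1). \tag{3}
$$

Sum (3) over $i$ with $b=a_i$. For a Nash equilibrium, $J=\mathcal I\setminus\{i\}$ gives (2) with $L=1$. For a greedy outcome, taking $J$ to be the predecessors of $i$ gives (2) with $L=\infty$.

Conversely, let $L\in\{1,\infty\}$ and let $\theta$ be feasible. Choose $d$ at least as large as every index in its support. For $j\in[d]$, put

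$$
B_j=\sum_{x\ge j,\;y}\theta_{xy}f(x)\quad(L=1),\qquad
B_j=\sum_{x\ge j,\;y}\theta_{xy}f(j)\quad(L=\infty).
$$

Let $Z=\sum\theta_{xy}\,yf(x+1)$. Feasibility says $Z\le\kappa\sum_jB_j$, so some probability vector $\lambda$ satisfies $\lambda_jZ\le\kappa B_j$ for all $j$.

Take agents $i=(t,j,k)\in[H]\times[d]\times[d]$ in lexicographic order, each with two actions $g_i,o_i$. For each $(x,y)$ in the support and each $(t,j,k)$, create a resource of value $\theta_{xy}\lambda_j/d$. Place it in

- $g_{(t,1,k)},\dots,g_{(t,x,k)}$, and
- $o_{(t+1,j,k+1)},\dots,o_{(t+1,j,k+y)}$ if $t<H$, with the last index taken modulo $d$.

The sets $g_i$ and $o_i$ are disjoint. Agent $i$ overestimates the resources in $g_i$ by the factor $\kappa$ and values the others correctly.

Evaluate the actions of $i=(t,j,k)$ against $g_{-i}$ if $L=1$, and against its predecessors in $g$ if $L=\infty$. Action $g_i$ yields $\kappa B_j/d$, and $o_i$ yields at most $\lambda_jZ/d$. Hence $g$ is a Nash equilibrium or a greedy outcome, respectively. Finally,

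$$
W(g)=H\sum\theta_{xy}w(x),\qquad W(o)=(H-1)\sum\theta_{xy}w(y).
$$

Letting $H\to\infty$ completes the proof. ∎

We can now state the guarantee for sink equilibria.

**Theorem 1.** *A resource allocation game with misalignment $\kappa\ge1$, at most $L$ distinct rates and spread $\rho$ satisfies*

$$
\mathrm{PoSE}(G)\ge\max\big\{\Gamma_L(\kappa),\ \Gamma_1(1+\rho(\kappa-1))\big\}.
$$

*Proof.* Let $a$ have a stationary distribution, and let $a_i'$ be the response of agent $i$ at $a$. For any function $\Psi$, stationarity gives

$$
\sum_ip_i\,\mathbb E\big[\Psi(a_i',a_{-i})-\Psi(a)\big]=0. \tag{4}
$$

This is [1, Lemma 1] with weights $p_i$. We need an inequality without weights, and the following lemma supplies one. It applies to any finite game.

**Lemma 1.** *Let $\Phi$ be a function of partial profiles with $\Phi(\varnothing)=0$. Suppose that, for $b\in\mathcal A_i$ and $i\notin J$, the marginal $\Phi(b\mid a_J)=\Phi(b,a_J)-\Phi(a_J)$ is nonincreasing in $J$. With $I_i=\{j\ne i:p_j\le p_i\}$, every stationary distribution satisfies*

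$$
\sum_i\mathbb E\,\Phi(a_i'\mid a_{-i})\le\sum_i\mathbb E\,\Phi(a_i\mid a_{I_i}).
$$

*Proof.* Let $J_t=\{j:t<1/p_j\}$ and $\Psi(a)=\int_0^\infty\Phi(a_{J_t})\,dt$. This is the Lovász extension [15] of $J\mapsto\Phi(a_J)$ at the vector of waiting times $(1/p_j)_j$. Equation (4) becomes

$$
\sum_ip_i\int_0^{1/p_i}\mathbb E\big[\Phi(a_i'\mid a_{J_t\setminus i})-\Phi(a_i\mid a_{J_t\setminus i})\big]dt=0.
$$

For $t<1/p_i$ we have $I_i\subseteq J_t\setminus\{i\}\subseteq\mathcal I\setminus\{i\}$. The integrand is therefore at least $\mathbb E[\Phi(a_i'\mid a_{-i})-\Phi(a_i\mid a_{I_i})]$, and the length of the interval cancels $p_i$. ∎

*Proof of the first bound.* Apply Lemma 1 to Rosenthal's potential [16], $\Phi(a_J)=\sum_rv_rF_\infty(|a_J|_r)$, whose marginals are $u(b\mid a_J)$. Let $X_l$ count the holders of $r$ whose rate is among the $l$ lowest distinct rates. Resource $r$ contributes

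$$
v_r\sum_l(X_l-X_{l-1})f(X_l)\le v_rF_L(|a|_r)
$$

to $\sum_iu(a_i\mid a_{I_i})$. Combining this with (3), for $b=a_i'$ and $J=\mathcal I\setminus\{i\}$, gives (2).

*Proof of the second bound.* Put $\bar u_i=\mathbb Eu(a_i\mid a_{-i})$ and $\bar u_i'=\mathbb Eu(a_i'\mid a_{-i})$. Since $a_i'$ is a best response, $\kappa\bar u_i'\ge\bar u_i$. Equation (4) with $\Psi=\Phi$ gives $\sum p_i\bar u_i'=\sum p_i\bar u_i$. Thus

$$
\sum_i(\kappa\bar u_i'-\bar u_i)\le\frac{\sum_ip_i(\kappa\bar u_i'-\bar u_i)}{\min_ip_i}\le\rho(\kappa-1)\sum_i\bar u_i.
$$

Now $\sum_i\bar u_i=\mathbb E\sum_rv_rF_1(|a|_r)$. So (3) gives (2) with $L=1$ and with $1+\rho(\kappa-1)$ in place of $\kappa$. ∎

At $\kappa=1$, the second bound recovers the price of anarchy for all rates. This protection disappears for every $\kappa>1$.

**Theorem 2.** *For all $w$ and $f$ as in Section II and every $\kappa>1$,*

$$
\mathrm{PoSE}_1(\kappa)=\mathrm{PoA}(\kappa),\qquad\mathrm{PoSE}_\infty(\kappa)=\mathrm{Gr}(\kappa).
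$$

The idea behind the second equality is to recreate a greedy round at every update. Fast agents keep a small part of the resources vacant. A slow agent moves there, because it sees the utility it would have if the fast agents had not yet arrived. The fast agents then join it and vacate the place it left. Each fast agent gives up only a tiny fraction of its utility by doing so, and small fixed errors suffice to make this a best response.

*Proof.* The lower bounds follow from Theorem 1 and Proposition 3. In the $L=1$ instances of Proposition 3, add a private resource of small value to each $g_i$. Then $g$ is a strict Nash equilibrium, and its point mass is a sink equilibrium. This proves the first equality. It also proves the second when $f$ is constant, since then $F_1=F_\infty$.

For nonconstant $f$ we use the following notion. A *template* consists of resources with values $v_r$, *roles* $1,\dots,N$ with *classes* $1\le\ell(1)\le\dots\le\ell(N)\le L$, and disjoint resource sets $g_i,o_i$ for each role. Put

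$$
\begin{aligned}
P_i&=\sum_{r\in g_i}v_r\,f\big(\#\{j:\ell(j)\le\ell(i),\ r\in g_j\cup o_j\}\big),\\
O_i&=\sum_{r\in o_i}v_r\,f\big(1+\#\{j<i:r\in g_j\}\big).
\end{aligned}
$$

The template is *$\kappa_0$-stable* if $\kappa_0P_i\ge O_i$ for all $i$. Let $W_g$ be the welfare of $g$. Let $W^*$, assumed positive, be the largest welfare on $\prod_i\{g_i,o_i\}$.

**Lemma 2.** *Let $f$ be nonconstant. Fix $\kappa_0\ge1$, a $\kappa_0$-stable template and $\varepsilon>0$. There is a $C$ with the following property. For every $\kappa>1$ in $[\kappa_0,\kappa_0+1]$ and every $s\ge C/(\kappa-1)$, some game with misalignment $\kappa$ and rates in $\{1,s,\dots,s^{L-1}\}$ satisfies*

$$
\frac{\mathbb E_\sigma W}{W(a^{\mathrm{opt}})}\le\frac{W_g}{W^*}+\varepsilon
$$

*for every stationary distribution $\sigma$.*

To deduce the theorem, take an $L=\infty$ instance of Proposition 3. Make each agent a role with its own class, in lexicographic order. For $i=(t,j,k)$ we have $P_i=B_j/d$ and $O_i\le\lambda_jZ/d$, so the template is $\kappa$-stable. Lemma 2 with $\kappa_0=\kappa$ gives $\mathrm{PoSE}_\infty(\kappa)\le\Gamma_\infty(\kappa)$. It remains to prove the lemma.

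*Proof of Lemma 2.* Add a private resource of value $\mu>0$ to each $g_i$, with $\mu$ so small that $W_g/W^*$ increases by at most $\varepsilon/2$. Now $\kappa_0P_i\ge O_i+\mu$. Put $V=(\kappa_0+1)\sum_rv_r$. Let $q$ be least with $f(q+1)<1$, and put $\Delta=1-f(q+1)$.

We use a small parameter $\eta\in(0,\mu]$, a ratio $s\ge1$, and an integer $m\ge2$ with

$$
m>\frac{2V}{\eta\Delta(\kappa-1)}. \tag{5}
$$

Write $\delta=1/m+m/s$. Constants in $O(\cdot)$ depend only on the template, $f$, $\kappa_0$, $\mu$ and $\eta$.

*Agents.* Role $i$ has $m-1$ *workers* of rate $s^{\ell(i)-1}$ and one *marker* of rate $s^{L-1}$. The marker chooses a position in $[m]$. A worker chooses $(b,k,\pi)$, consisting of a set $b\in\{g_i,o_i\}$, a *block* $k\in[m]$, and *pointers* $\pi\in[m]^N$.

Call the elements of $[m]^N$ *cells*, and identify block $k$ of role $i$ with $\{z:z_i=k\}$. The worker *covers* the cells

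$$
\{z:\ z_i=k,\ \text{and } z_j\ne\pi_j\text{ whenever }\ell(j)<\ell(i)\}.
$$

*Resources.* There are four kinds. All estimates are correct unless stated otherwise.

1. For each template resource $r$ and cell $z$, the *main* resource $(r,z)$ has value $v_rm^{-N}$. A worker holds it if $r\in b$ and it covers $z$. Workers of role $i$ overestimate it by the factor $\kappa$ if $r\in g_i$.
2. The *seat* $(i,k)$ has value $\eta/m$. It is held by the workers of role $i$ in block $k$.
3. The *sensor* $(i,k)$ has value $\tau_k$, where $\eta\Delta/(4m)\ge\tau_1>\dots>\tau_m>(1-\Delta)\tau_1$. It is held by the same workers, and by marker $i$ when its position is $k$.
4. For each worker $\omega$, role $j$, set $T\subseteq[m]$ and bits $\alpha,\alpha'$, there is a *wire* of value $\eta/(m2^m)$. Marker $j$ at position $h$ holds it if $\alpha=\mathbf 1_T(h)$. Worker $\omega$ holds it if $\alpha'=\mathbf 1_T(\pi_j)$, and overestimates it by the factor $\kappa$ if $\alpha\ne\alpha'$.

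Finally, add $q-1$ dummy agents of rate $1$, whose only action holds all seats, sensors and wires. Not counting dummies, these resources pay the factor $1$ to a sole holder, $1-\Delta$ to each of two holders, and at most $1-\Delta$ to each of more.

From now on, multiply all utilities by $m$. A worker's utility from main resources is then an average, over the cells of its block, of numbers in $[0,V]$. Let $h_i(a)$ be the lowest block containing no worker of role $i$.

*Step 1: markers find empty blocks, and pointers follow markers.* For each $(\omega,T)$, marker $j$ holds two wires and shares exactly one. Its wire utility is therefore constant. By the choice of the $\tau_k$, its unique best response is $h_j(a)$.

Suppose marker $j$ is at $h$. For each $T$, worker $\omega$ receives $\kappa+1-\Delta$ wire values if $\mathbf 1_T(\pi_j)=\mathbf 1_T(h)$, and $1+\kappa(1-\Delta)$ otherwise. Half of all sets $T$ separate two distinct positions. So replacing $\pi_j\ne h$ by $h$ gains $\eta\Delta(\kappa-1)/2$ on wires. It loses at most $V/m$ on main resources. By (5), every best response copies all marker positions into its pointers.

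*Step 2: few pointers are out of date.* Run the chain in stationarity over all integer times, and observe it at time $0$. For any agent, the state just before its last activation has law $\sigma$. Indeed, the event that this activation occurs at time $-t$ depends only on the activations from time $-t$ onward, and these are independent of the state at time $-t$.

Call a worker of class greater than $\ell(i)$ *$i$-stale* if $\pi_i\ne h_i(a)$. Let $S_i$ be the number of $i$-stale workers divided by $m$.

Fix a worker $\omega$ of class greater than $\ell(i)$, and read the activations backward from time $0$. Suppose we meet $\omega$, and after that marker $i$, before meeting any worker of role $i$. Then $\omega$ is not $i$-stale, by Step 1. Both $\omega$ and the marker are at least $s$ times as fast as each worker of role $i$. Hence each of the two stages fails with probability at most $m/s$, and

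$$
\mathbb ES_i\le2Nm/s.
$$

*Step 3: most blocks contain exactly one worker.* Activate a worker of role $i$, and let $h=h_i(a)$. Suppose block $k$ contains another worker of that role. We compare $(b,k,\pi)$ with $(b,h,\pi)$ by matching cells that differ only in coordinate $i$.

Coverage by other roles of class at most $\ell(i)$ does not depend on this coordinate. Workers of higher class avoid block $h$ unless they are $i$-stale, and each stale worker covers at most a fraction $1/m$ of that block. Choosing $h$ instead of $k$ therefore loses at most $VS_i$ on main resources. It loses at most $\eta\Delta/4$ on the sensor and gains at least $\eta\Delta$ on the seat.

So the worker chooses a block containing another worker of its role only if $VS_i\ge\eta\Delta/2$. By Step 2 and Markov's inequality, its last choice was of this kind with probability $O(m/s)$.

Let $D_i$ be the fraction of blocks of role $i$ that do not contain exactly one worker. Suppose that $t$ workers of role $i$ last made a choice of the above kind. The others occupy distinct blocks, so $mD_i\le1+2t$. Hence $\mathbb ED_i=O(\delta)$.

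*Step 4: most workers choose $g_i$.* Let $K_i$ be the number of workers of role $i$ with $b=o_i$, divided by $m$. Again activate a worker of role $i$, and let $h=h_i(a)$.

Under $(g_i,h,\pi)$, consider the cells $z$ of block $h$ such that

- the worker covers $z$;
- no $i$-stale worker covers $z$;
- for each $j\ne i$, block $z_j$ contains exactly one worker of role $j$.

At such a cell, all holders of $(r,z)$ have class at most $\ell(i)$. They have distinct roles $j$, each with $r\in g_j\cup o_j$. The cell therefore pays at least $\kappa_0P_i$, and the main utility is at least

$$
\kappa_0P_i-V\Big(N/m+S_i+\sum_jD_j\Big). \tag{6}
$$

Now consider $(o_i,k,\pi)$ for any $k$. For $j<i$, coverage by role $j$ does not depend on coordinate $i$. So workers of role $j$ playing $g_j$ cover all but a fraction $D_j+K_j+N/m$ of block $k$. The main utility is therefore at most

$$
O_i+V\sum_{j<i}(D_j+K_j+N/m). \tag{7}
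$$

The seat at $h$ pays the largest possible amount, and sensors change the comparison by at most $\mu/4$. The worker can thus choose $o_i$ only if the error terms in (6) and (7) total at least $\mu/2$. Markov's inequality at its last activation gives

$$
\mathbb EK_i=O\Big(\delta+\sum_{j<i}\mathbb EK_j\Big).
$$

By induction on $i$, $\mathbb EK_i=O(\delta)$.

*Step 5: welfare.* Call $z$ *regular* if, for every $j$, block $z_j$ contains exactly one worker of role $j$, and that worker plays $g_j$ and covers $z$. Regular cells contribute at most $W_g$ in total. The fraction of other cells is

$$
\iota\le\sum_j(D_j+K_j+N/m).
$$

At most $mD_j$ workers of role $j$ share a block. Since $w(x)\le x$, the other cells contribute at most $V\sum_j(\iota+D_j)$.

The inequality $w(x)\le x$ also bounds the welfare from seats, sensors and wires by their value summed over holders. This is at most $4N^2\eta$ for workers, $3N^2\eta$ for markers, and $6(q-1)N^2\eta$ for dummies. Therefore

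$$
\mathbb E_\sigma W\le W_g+7qN^2\eta+O(\delta).
$$

For comparison, place the workers of each role in blocks $1,\dots,m-1$, set all pointers to $m$, and play a template profile attaining $W^*$. This shows that $W(a^{\mathrm{opt}})\ge(1-1/m)^NW^*$.

Choose $\eta$ small, and then take $m=\lceil C_1/(\kappa-1)\rceil$. For large $C_1$, condition (5) holds and $1/m\le\kappa_0/C_1$ is small. If $s\ge C/(\kappa-1)$, then $m/s\le(C_1+\kappa_0)/C$, which is small for large $C$. This proves Lemma 2 and Theorem 2. ∎

The game in Lemma 2 depends on $\kappa$, and its number of agents is of order $1/(\kappa-1)$. The discontinuity that it produces at $\kappa=1$ thus concerns the worst-case guarantee, and is not a claim about a fixed game.

## IV. General Misaligned Utilities

In [1], the welfare is arbitrary and each $U_i$ is compared directly with $W$. A game is $\beta$-*arithmetically* misaligned if $|U_i-W|\le\beta W$, and $\beta$-*geometrically* misaligned if $(1-\beta)W\le U_i\le W/(1-\beta)$. Suppose that $W$ satisfies the smoothness condition

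$$
\sum_i\big[W(a)-W(a_i^{\mathrm{opt}},a_{-i})\big]\le\mu_cW(a)-\lambda_cW(a^{\mathrm{opt}})\quad\text{for all }a. \tag{8}
$$

For equal rates, unique best responses and arithmetic misalignment, [1, Theorem 1] gives $\mathrm{PoSE}(G)\ge(\lambda_c-4\beta n)/\mu_c$. A bound of this form survives unequal rates when $W$ is submodular, but (8) alone does not suffice.

**Proposition 4.** *Let $W$ be a monotone submodular function of sets of agent–action pairs, with $W(\varnothing)=0$. Under either kind of $\beta$-misalignment and for all rates, $\mathrm{PoSE}(G)\ge(1-2\beta n)/2$.*

*Proof.* In both cases, $W(a_i',a_{-i})\ge W(a_i^{\mathrm{opt}},a_{-i})-2\beta W(a^{\mathrm{opt}})$. Monotonicity and submodularity give

$$
\sum_iW(a_i^{\mathrm{opt}}\mid a_{-i})\ge W(a^{\mathrm{opt}})-W(a).
$$

Order the agents by nondecreasing rate. The predecessors of $i$ lie in $I_i$, so submodularity and telescoping give $\sum_iW(a_i\mid a_{I_i})\le W(a)$. Lemma 1 with $\Phi=W$ now yields $\mathbb EW\ge(1-2\beta n)W(a^{\mathrm{opt}})-\mathbb EW$. ∎

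**Proposition 5.** *For all $\beta\in(0,1)$ and $\varepsilon>0$, there is a three-agent game with two rates and unique best responses that is $\beta$-misaligned in both senses, satisfies (8) with $(\lambda_c,\mu_c)=(1,3)$, and has $\mathrm{PoSE}(G)\le\varepsilon$.*

*Proof.* Choose $\gamma\in(0,1)$ with $\gamma^2>1-\beta$, and $M\ge1$ with $\gamma^{2M}<\varepsilon$. A slow agent chooses $x\in\{0,1,*\}$, and two equally fast agents choose $y,z\in\{0,\dots,M\}$. Set

$$
W(*,y,z)=1,\quad W(0,y,z)=\gamma^{y+z}\mathbf 1\{|y-z|\le1\},\quad W(1,y,z)=W(0,M-y,M-z).
$$

Condition (8) holds with $a^{\mathrm{opt}}=(*,0,0)$.

We prescribe responses as follows. A fast agent whose partner plays $t$ chooses $\min(t+1,M)$ if $x=0$, and $\max(t-1,0)$ otherwise. The slow agent chooses $0$ against $(0,0)$, $1$ against $(M,M)$, and $*$ otherwise. Each prescribed response yields positive welfare, at least $\gamma^2$ times the most that the agent could obtain. Let $U_i=W$ when agent $i$ plays its prescribed response, and $U_i=(1-\beta)W$ otherwise. The prescribed responses are then the unique best responses.

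While $x$ is fixed, enough alternations between the fast agents bring them to a resting point. This is $(M,M)$ if $x=0$, and $(0,0)$ otherwise. As the spread grows, the stationary probability that they are at rest tends to one. By the observation on last activations in Step 2 above, $\Pr(x=*)\to0$. At rest with $x\ne*$ the welfare is $\gamma^{2M}$, so $\mathbb EW\to\gamma^{2M}<\varepsilon$. ∎

## V. Conclusion

For the resource allocation games considered here, update rates decide which classical guarantee survives misalignment. Equal rates preserve the price of anarchy, while unrestricted rates leave exactly the greedy guarantee. A designer who cannot control the rates should therefore optimize one-round efficiency, even when only long-run performance matters.

Two questions remain open. For $1<L<\infty$, we proved the bound $\Gamma_L$ in general and its tightness for the three covering rules, but we do not know whether it is tight for every $w$ and $f$. We also have not treated utility rules that fail to be nonincreasing.

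## Appendix

*Proof of Proposition 1.* We first solve (1) for set covering.

**Lemma 3.** *For set covering, $\Gamma_L(\kappa)=1/(1+M_L)$, where $M_L=\sup_{x\ge1}[\kappa F_L(x)-f(x+1)]$.*

*Proof.* If $M_L<\infty$, then for all $x,y\ge0$,

$$
w(y)+\kappa F_L(x)-yf(x+1)\le(1+M_L)w(x).
$$

For $x=0$ this is $w(y)\le y$. For $x\ge1$ it follows from $0\le f(x+1)\le1$. Summing against a feasible $\theta$ gives the lower bound.

For the upper bound, fix $x\ge1$ and take $\theta_{x1}=1$ and $\theta_{01}=\kappa F_L(x)-f(x+1)\ge0$, with all other entries zero. ∎

For $f_{\mathrm{CI}}$ we have $F_L\le1$ and $M_L=\kappa$. For $f_{\mathrm{ES}}$, each term in $F_L$ is at most $1$, so $M_L\le\kappa L$, with equality for $L=1$.

The series defining $f_{\mathrm G}$ shows that

$$
xf_{\mathrm G}(x)-f_{\mathrm G}(x+1)=c,
$$

and that $xf_{\mathrm G}(x)$ decreases from $1$ to $c$. Hence $M_1=c+\kappa-1$. In $F_L$, the first nonzero term is at most $1$, and each later term is at most $(X_l-1)f_{\mathrm G}(X_l)\le c$. Thus $M_L\le\kappa(1+c(L-1))$.

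Theorem 1 now gives every entry of the table as a lower bound. Theorem 2 and Proposition 3 give equality in the first column. Since $\mathrm{PoSE}_L$ is nonincreasing in $L$, equality also holds in the first row.

For $2\le L<\infty$, take an integer $M\ge2$. Form a template with $N=M^{L-1}$ roles, of which $X_l=M^{l-1}$ have class at most $l$ for each $l\in[L]$, and put $X_0=0$. Every $g_i$ consists of the same resource of value $1$. Each $o_i$ is a private resource of value $\kappa_0f(X_{\ell(i)})$. This template is $\kappa_0$-stable and has $W_g=1$. Letting only role $N$ keep the shared resource shows that

$$
W^*\ge1+\kappa_0\Big(\sum_{l=1}^L(X_l-X_{l-1})f(X_l)-f(N)\Big). \tag{9}
$$

As $M\to\infty$, the right side tends to $1+\kappa_0L$ for $f_{\mathrm{ES}}$, and to $1+\kappa_0(1+c(L-1))$ for $f_{\mathrm G}$. Lemma 2 with $\kappa_0=\kappa$ gives the middle column. Letting $L\to\infty$ gives the last.

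For any nonconstant rule, (9) with $L=M=2$ and $\kappa_0=\kappa$ gives $W^*\ge1+\kappa$. Hence $\mathrm{PoSE}_2(\kappa)\le1/(1+\kappa)$. For the constant rule, $M_1=\infty$, so already $\mathrm{PoSE}_1(\kappa)=0$.

Finally, if $f\ne f_{\mathrm{CI}}$, then $f(2)>0$ and $M_\infty\ge\kappa+\kappa f(2)-f(3)>\kappa$. Theorem 2 then gives $\mathrm{PoSE}_\infty(\kappa)<1/(1+\kappa)$. ∎

*Proof of Proposition 2.* For $f_{\mathrm G}$ we found $\Gamma_1(\kappa)=1/(\kappa+c)$, so the first claim is the second bound of Theorem 1.

For the converse, use the template in (9) with $L=2$ and $\kappa_0=1$. For large $M$, its ratio $W_g/W^*$ is at most $1/(2+c)+\varepsilon/2$, and $1/(2+c)=(e-1)/(2e-1)$. Apply Lemma 2 with tolerance $\varepsilon/2$ and $s=\rho$. ∎
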